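# Minimax Out-of-distribution Generalization with Finitely Many Causal Invariant Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal invariant transformations (CITs) change an input without changing its causal feature. Wang, Yi, Chen and Zhu showed that invariance under any generating set of CITs identifies a minimax optimal predictor, and they train by applying a few CITs to each sample. We determine how much any algorithm can learn from such data. In our model, the style of an input lies in a compact connected Lie group of dimension $q$ whose center has dimension $t$. The style shifts the causal feature by an unknown $s$-smooth function. For every finite set of style translations, we find the minimax out-of-distribution (OOD) excess risk up to a factor $n^{o(1)}$. With $k$ transformations, its exponent is at most
$$\min\Big\{\frac23,\ \frac sq\cdot\frac{sk}{sk+t}\Big\},$$
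and almost every choice attains this bound when $k\ge2$. For semisimple groups ($t=0$), every set that generates a dense subgroup is optimal. For all other groups, when $s\le 2q/3$, every finite set loses a power of $n$, and some dense generating sets admit no polynomial rate. For almost every choice, the loss disappears if the same number of calls is spent on long compositions.

## 1 Introduction

A predictor that depends only on the causal feature of its input is protected against changes in spurious correlations. This feature is seldom known, but one can often modify an input in a way that preserves it. Wang et al. [1] call such a modification a CIT. Their Theorem 3 shows that a minimax optimal predictor is obtained from one domain by requiring invariance under a *causal essential set*, that is, a set of CITs whose compositions connect any two inputs with the same causal feature. Their algorithm, RICE, applies finitely many CITs to each training sample and penalizes the change in the output.

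The theorem treats all generating sets alike, because exact invariance passes to arbitrarily long compositions. The algorithm sees only single steps from $n$ points. A small failure of invariance between those points can accumulate along a composition, and a new domain can exploit the result.

In this paper, we determine the cost of this accumulation for all algorithms that receive the same data as RICE.

- **Every finite set has an explicit rate.** Up to $n^{o(1)}$, the minimax risk depends on the set only through the speed at which its compositions fill the style space (Theorem 1).
- **The center of the style group decides whether generators suffice.** For three-dimensional rotations, any two CITs that generate a dense subgroup are as good as the whole group. For three commuting style parameters and $s\le2$, no finite set is as good (Theorem 2).
- **The loss comes from where the CITs are evaluated.** Long compositions recover the exponent $\min\{2/3,s/q\}$ with the same budget, and no use of that budget does better (Theorem 3).

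The main work is the lower bound. The transformed samples are noiseless, and a hard instance must be fixed before the samples are drawn. We construct a prior whose *posterior* coincides with the choice of an adversary who has already seen the samples.

## 2 Related Work

**Invariant Causal Mechanism.** The guarantees of [1] are population statements, as is the identification of content from augmented pairs in [2]. Heinze-Deml and Meinshausen [3] penalize variation among samples that share an identity. Kostin et al. [4] study the finite-sample value of causal invariance for domain adaptation. Our question concerns the information carried by the transformations themselves.

**Learning with Known Symmetries.** The gain from a known group action is understood for kernel regression [5] and PAC learning [6], and [7] gives OOD guarantees for known families of transformations. A few random group elements suffice for approximate symmetry [8] and for computing invariant projections [9]. The closest result on partial augmentation is by Tahmasebi, Weber and Jegelka [10], who determine the error of projection estimators augmented with a random subset of the group. Their bound is tight for that estimator and concerns in-distribution risk. Our bounds cover every estimator and every fixed subset, under worst-case shift and with an action on inputs that must be learned.

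**Consistency Regularization.** Yang et al. [11] analyze penalties like that of RICE for linear models and neural networks. Their classification bound, like [12], assumes that the augmentations expand. We assume no expansion, and our upper and lower bounds match in the exponent.

**Approximation by Words.** Johnstone and Raimondo [13] showed that Diophantine properties govern minimax rates in boxcar deconvolution, a related problem on the circle with white noise. The contrast between fast covering in semisimple groups and slow covering in abelian quotients is well known; see [14] and [15, §2.2]. Our contribution is to show that covering speed determines OOD risk.

**Rough Designs.** Aronow and Lopatto [17] prove lower bounds for variance estimation using an unknown design density, Poisson sampling, small clusters and moment matching of fixed order. Our lower bound shares these ingredients. The additional step is an exact identity for the posterior, which handles noiseless and overlapping constraints. It rests on a positivity lemma, proved by an induction of the kind used for zero-free regions of partition functions [18].

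## 3 OOD Generalization via Finitely Many Transformations

### 3.1 Causal Mechanism and Style

Let $G$ be a compact connected Lie group of dimension $q\ge1$. Give it Haar probability measure and a bi-invariant Riemannian distance $d$ of diameter one. Its commutator subgroup $G'$ is connected and semisimple, and $G/G'$ is a torus. The dimension $t$ of this torus equals that of the center of $G$.

For $f:G\to\mathbb R$, let $\|f\|_j$ be the largest sup norm of $f$ and its derivatives of order at most $j$ along a fixed basis of left-invariant vector fields. Write $\operatorname{osc}f=\sup f-\inf f$ and $\nabla_af(z)=f(az)-f(z)$. Left translations preserve these norms, so
$$\|\nabla_{ab}f\|_j\le\|\nabla_af\|_j+\|\nabla_bf\|_j,\qquad \|\nabla_{a^{-1}}f\|_j=\|\nabla_af\|_j.\tag{1}$$

An input $X=(U,Z)$ consists of a reading $U\in\mathbb T=\mathbb R/2\pi\mathbb Z$ and a style $Z\in G$. The style shifts the reading by an unknown amount $\psi(Z)$. The causal feature and the CITs are
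$$g(u,z)=u-\psi(z),\qquad T_a(u,z)=\big(u+\nabla_a\psi(z),\,az\big),\quad a\in G.$$
The outcome follows the structural model of [1]:
$$Y=m(g(X),\eta),\qquad \eta\perp\!\!\!\perp g(X),\qquad\eta\sim F.\tag{2}$$
The noise may depend on the style. Let $\mathcal P$ contain all laws of $(X,Y)$ satisfying (2) for the given $g,m,F$. As in [1], we judge a predictor by its worst domain:
$$\mathcal R(h)=\sup_{P\in\mathcal P}\mathbb E_P(h(X)-Y)^2,\qquad \mathcal E(h)=\mathcal R(h)-\inf_{h'}\mathcal R(h').$$

**Definition 1 (Instance).** Fix an integer $s\ge1$. An instance consists of $\psi,m,F$ and a training law $P_{\rm tr}\in\mathcal P$ such that:

1. $\|\psi\|_s\le1$;
2. $|m|\le1$, and $\phi(w)=\mathbb E\,m(w,\eta)$ is 1-Lipschitz;
3. under $P_{\rm tr}$, the input has a density in $[1/2,2]$ with respect to the uniform law on $\mathbb T\times G$.

Fix $A=(a_1,\dots,a_k)\in G^k$. A learner knows $G,s,A$. It receives $n$ independent training samples $(X_i,Y_i)$ and all the images $T_a(X_i)$, $a\in A$. These are exactly the data used by RICE. Define
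$$\mathfrak M_n(A)=\inf_{\hat h}\ \sup_{\text{instances}}\ \mathbb E\,\mathcal E(\hat h),$$
where the infimum is over all learners, possibly randomized. Lower bounds on $\mathfrak M_n(A)$ carry over to any larger class of instances.

The family $\{T_a:a\in G\}$ is a causal essential set. No finite family is essential in the literal sense, since the level sets of $g$ are uncountable. Call $A$ *dense* if it generates a dense subgroup of $G$. In that case every continuous $h$ invariant under $T_{a_1},\dots,T_{a_k}$ is a function of $g$. Thus all dense tuples are equivalent at the population level for continuous predictors.

### 3.2 Generalization via Covering

Let $W_M$ be the set of products of at most $M$ elements of $A$ and their inverses, with $W_0=\{1\}$.

**Definition 2 (Covering Modulus).** Put
$$\rho_A(M)=\max_{z\in G}d(z,W_M),\qquad\omega_A(\delta)=\min_{M\ge1}\big\{\rho_A(M)^s+M\delta^s\big\}.$$

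Samples at spacing $\delta$ certify invariance under one step up to an error $\delta^s$. The term $M\delta^s$ is the error after $M$ steps. The term $\rho_A(M)^s$ is the cost of interpolating between the styles reached.

**Theorem 1.** *For every $A\in G^k$ and $\varepsilon>0$, there are $c,C>0$ such that for all large $n$,*
$$c\Big\{n^{-2/3}+n^{-\varepsilon}\omega_A(n^{-1/q})\Big\}\le\mathfrak M_n(A)\le C\Big\{\big(\tfrac{\log n}n\big)^{2/3}+\omega_A\big((\tfrac{\log n}n)^{1/q}\big)\Big\}.$$

All proofs are in the appendix. Since
$$\omega_A(\delta)\le\omega_A(L\delta)\le L^s\omega_A(\delta)\qquad(L\ge1),\tag{3}$$
the two bounds agree up to $n^{o(1)}$. We make three remarks.

1. The term $n^{-2/3}$ is the cost of learning $\phi$, and is present even when $g$ is known.
2. The invariance error $\omega_A$ is not squared. A test domain can align the style with the noise, so a failure of invariance costs risk at first order.
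3. Compositions of bounded length do not improve the exponent. Replacing $A$ by $W_L$ changes $\rho_A(M)$ to $\rho_A(LM)$, and so reduces $\omega_A$ by a factor of at most $L$.

### 3.3 The Best Set of a Given Size

Let
$$\kappa_k=\frac sq\cdot\frac{sk}{sk+t}.$$
One element cannot densely generate a nonabelian group. In parts (b) and (c) below, we therefore assume that $k\ge2$ or $G$ is abelian.

**Theorem 2.**

*(a) Every $A\in G^k$ satisfies $\mathfrak M_n(A)\ge n^{-\min\{2/3,\kappa_k\}-o(1)}$.*

*(b) Almost every $A\in G^k$ satisfies $\mathfrak M_n(A)=n^{-\min\{2/3,\kappa_k\}+o(1)}$. If $t=0$, every dense $A$ does.*

*(c) If $t>0$, some dense $A\in G^k$ satisfies $\limsup_n\log\mathfrak M_n(A)/\log n=0$.*

### 3.4 Learning via Long Compositions

RICE makes $kn$ calls to the transformations. Now give the learner the $n$ labeled samples and $kn$ calls $(x,a)\mapsto T_a(x)$, where it chooses $x\in\mathbb T\times G$ and $a\in A$ adaptively. Denote the resulting minimax excess risk by $\mathfrak M_n^{\rm ad}(A)$.

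**Theorem 3.** *For every $A$, we have $\mathfrak M^{\rm ad}_n(A)\ge c\,n^{-\min\{2/3,s/q\}}$, even if each call may use any $a\in G$. For the tuples in Theorem 2(b),*
$$\mathfrak M^{\rm ad}_n(A)=n^{-\min\{2/3,s/q\}+o(1)}.$$

For example, take $s=2$ and $q=3$. The exponents for almost every $A$ are as follows; larger is better.

| Style group | Data of RICE, $k=2$ | Data of RICE, any $k\ge2$ | Long compositions |
|---|---|---|---|
| $SO(3)$ (pose) | $2/3$ | $2/3$ | $2/3$ |
| $\mathbb T^3$ (hue and two cyclic shifts) | $8/21$ | $4k/(6k+9)$ | $2/3$ |

In the first row, two CITs applied to each sample give the same exponent as knowing $g$. In the second row, no finite number does.

## 4 Algorithm

The upper bounds are attained by a procedure that first makes the RICE penalty small on the feature and then fits the outcome. Let $\delta=(\log n/n)^{1/q}$ and $\Delta=\omega_A(\delta)$. On $\mathbb T$, the notation $|\cdot|$ means circular distance.

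**Algorithm 1.**

1. Find $\hat\psi$ with $\|\hat\psi\|_s\le1$ such that $\hat g(u,z)=u-\hat\psi(z)$ satisfies $|\hat g(T_aX_i)-\hat g(X_i)|\le\delta^s$ for all $i\le n/2$ and $a\in A$.
2. Divide $\mathbb T$ into equal arcs $I$ of length $b\asymp\sqrt\Delta+(\log n/n)^{1/3}$, with midpoints $w_I$. Let $\bar Y_I$ be the average of the $Y_i$ with $i>n/2$ and $\hat g(X_i)\in I$. An empty average is zero.
3. Let $\hat\phi(w)=\min_I\{\bar Y_I+|w-w_I|\}$, clipped to $[-1,1]$. Output $\hat h=\hat\phi\circ\hat g$.

Step 1 is feasible because $\psi$ has zero penalty. For a measurable choice, take the first feasible member of a fixed sequence that is dense, in sup norm, in the unit ball of $\|\cdot\|_s$. For Theorem 3, Step 1 is replaced by interpolation along long compositions (Section A.5).

## 5 Concluding Remarks

Generating sets of CITs that are equivalent in the population can have very different sample complexities. In the model studied here, the covering modulus determines the difference. When $t>0$ and $s\le2q/3$, no change of penalty or architecture removes the polynomial loss of RICE's sampling scheme. For almost every set, a change in where the transformations are evaluated does.

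Three questions remain open. Our bounds leave a factor $n^{o(1)}$. The matching upper bounds use the additive form of $g$. Finally, the lower bound uses training densities that are bounded but rough, and the rate for a known or smooth density may be faster.

## Appendix A Proofs

Constants may depend on $G,s,A$ and on fixed auxiliary parameters. They never depend on $n$, on the scales $\delta$ and $r$, or on the instance. A set is *$r$-dense* if every point is within distance $r$ of it.

### A.1 Two Lemmas on the Worst-case Risk

**Lemma 1.** *We have $\inf_h\mathcal R(h)=\sup_w\operatorname{Var}m(w,\eta)$. If $h$ and $\tilde\phi$ take values in $[-1,1]$, then*
$$\mathcal E(h)\le\|\tilde\phi-\phi\|_\infty^2+4\|h-\tilde\phi\circ g\|_\infty.$$

*Proof.* Domains in which $X$ is constant give $\mathcal R(h)\ge\sup_w\operatorname{Var}m(w,\eta)$. In any domain, the conditional risk of $\tilde\phi\circ g$ given $g(X)=w$ is $(\tilde\phi(w)-\phi(w))^2+\operatorname{Var}m(w,\eta)$. Taking $\tilde\phi=\phi$ proves the first claim. The second follows because the squared loss is 4-Lipschitz in the prediction on this range. ∎

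For a function $\psi$ and a probability density $p:G\to[1/2,2]$, define a *standard instance* as follows. Draw independently $Z\sim p$, a uniform $U$, and a uniform sign $\zeta$. Set
$$Y=(\cos U+\zeta)/2.$$
The variable $g(X)=U-\psi(Z)$ is uniform and independent of $(Z,\zeta)$. Hence (2) holds with $\eta=(\psi(Z),\zeta)$ and $m(w,(y,\zeta))=(\cos(w+y)+\zeta)/2$. Definition 1 is satisfied whenever $\|\psi\|_s\le1$. The law of $(X,Y)$ does not depend on $\psi$.

**Lemma 2.** *Consider two standard instances, possibly with different densities, with $\|\psi\|_\infty,\|\psi'\|_\infty\le b\le1/16$. Their excess risks satisfy, for every $h$,*
$$\max\{\mathcal E(h),\mathcal E'(h)\}\ge\tfrac1{64}\operatorname{osc}(\psi-\psi')-b^2.$$

*Proof.* Put $\Delta=\operatorname{osc}(\psi-\psi')\le1/4$ and $\tau=\max\{\mathcal E(h),\mathcal E'(h)\}+b^2/4$. We may assume $\Delta>0$. By Lemma 1, the worst-case risk of $h$ is at most $1/4+\tau$ in both instances.

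Let $g(x)=g(x')=w$. Draw $\eta=(y,\zeta)\sim F$, and set $X=x$ if $\zeta=-1$ and $X=x'$ otherwise. This domain belongs to $\mathcal P$ because $g(X)$ is constant. With $V=\frac12\cos(w+y)$, its risk is
$$\tfrac14+\tfrac12\big(h(x)-h(x')\big)+\tfrac12\mathbb E(h(x)-V)^2+\tfrac12\mathbb E(h(x')-V)^2.$$
Thus $h$ varies by at most $2\tau$ on each level set of $g$, and likewise of $g'$. Taking $x=x'=(u,z)$ and using $|V-\frac12\cos u|\le b$, we also get
$$|h(u,z)-\tfrac12\cos u|\le\sqrt\tau+b.$$

Let $\psi-\psi'$ attain its minimum at $z_0$ and its maximum at $z_1$. Start at $(u,z_0)$, move to style $z_1$ within a level set of $g$, and return to style $z_0$ within a level set of $g'$. The endpoint is $(u+\Delta,z_0)$, so
$$|h(u+\Delta,z_0)-h(u,z_0)|\le4\tau.$$
Repeat this $L=\lceil2/\Delta\rceil$ times from $u=0$. Since $L\Delta\in[2,3]$, we have $\cos(L\Delta)\le0$, and therefore
$$\tfrac12\le2\sqrt\tau+2b+12\tau/\Delta.$$
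If $\tau<\Delta/64$, the right side is less than $\frac18+\frac18+\frac3{16}<\frac12$. Hence $\tau\ge\Delta/64$. ∎

### A.2 Proof of Theorem 1: Upper Bound

The first lemma is a standard sampling inequality; compare [19].

**Lemma 3.** *If $S\subset G$ is $r$-dense, then $\|f\|_\infty\le C\big(r^s\|f\|_s+\sup_S|f|\big)$.*

*Proof.* It suffices to treat small $r$. Use normal coordinates on a ball of radius $Lr$ around any given point. There $f$ is within $C(Lr)^s\|f\|_s$ of a polynomial $Q$ of degree less than $s$. On this ball, Markov's inequality bounds the gradient of $Q$ by $C\sup|Q|/(Lr)$. Every point of the ball is within $Cr$ of a point of $S$ in the ball. For a large constant $L$, it follows that $\sup|Q|$ is at most twice its supremum over those points of $S$. ∎

**Lemma 4.** *Suppose $\hat\psi$ is fixed and $\operatorname{osc}(\hat\psi-\psi)\le C\Delta$, where $\Delta\le C$. Then Steps 2 and 3 of Algorithm 1 give $\mathbb E\,\mathcal E(\hat h)\le C\{\Delta+(\log n/n)^{2/3}\}$.*

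*Proof.* Adding a constant to $\psi$ and rotating the first argument of $m$ leaves $\mathcal P$ unchanged. We may therefore assume $|\hat g-g|\le C\Delta$. Both $g(X)$ and $\hat g(X)$ have densities in $[1/2,2]$ with respect to the uniform law.

By (2), $\mathbb E[(Y-\phi(g(X)))\mathbf 1\{g(X)\in I\}]=0$. The events $\{g(X)\in I\}$ and $\{\hat g(X)\in I\}$ differ with probability at most $C\Delta$. The latter has probability at least $cb$. Hence
$$\big|\mathbb E[Y\mid\hat g(X)\in I]-\phi(w_I)\big|\le C(\Delta/b+b+\Delta)\le Cb.$$
By the Chernoff and Hoeffding inequalities, with probability at least $1-1/n$, every $\bar Y_I$ is within $C\sqrt{\log n/(nb)}\le Cb$ of this conditional mean. Since $\phi$ is 1-Lipschitz, this gives $\|\hat\phi-\phi\|_\infty\le Cb$.

The function $\hat\phi$ is also 1-Lipschitz, so $\|\hat h-\hat\phi\circ g\|_\infty\le C\Delta$. Apply Lemma 1, and use $\mathcal E(\hat h)\le4$ on the exceptional event. ∎

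**Restatement of the upper bound.** *With $\delta=(\log n/n)^{1/q}$, we have $\mathfrak M_n(A)\le C\{(\log n/n)^{2/3}+\omega_A(\delta)\}$.*

*Proof.* By a union bound over a net, the styles $Z_i$, $i\le n/2$, are $C\delta$-dense with probability at least $1-1/n$. Work on this event and put $f=\hat\psi-\psi$.

Step 1 says that $\nabla_af(Z_i)$ is within $\delta^s$ of $2\pi\mathbb Z$. Since $\|\nabla_af\|_s\le4$, this means $|\nabla_af(Z_i)|\le\delta^s$. Lemma 3 gives $\|\nabla_af\|_\infty\le C\delta^s$ for $a\in A$. By (1), $|f-f(1)|\le CM\delta^s$ on $W_M$. A second application of Lemma 3 gives
$$\operatorname{osc}f\le C\{\rho_A(M)^s+M\delta^s\}$$
for every $M$. Minimize over $M$, and apply Lemma 4 conditionally on the first half of the sample. ∎

### A.3 Proof of Theorem 1: Lower Bound

We begin with two lemmas. The first constructs a function that is almost invariant under $A$ but has oscillation of order $\omega_A(\delta)$.

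**Lemma 5.** *For all small $\delta$, there is a smooth $f:G\to[0,H]$ with $\operatorname{osc}f=H$ and $\omega_A(\delta)/4\le H\le1$, such that*
$$\|f\|_s\le C,\qquad\|\nabla_af\|_j\le C\delta^{s-j}\quad(a\in A,\ 0\le j\le s).$$
*Moreover, $H/\delta^s\to\infty$ as $\delta\to0$.*

*Proof.* Let $M$ be the largest integer with $M\delta^s\le\rho_A(M)^s$, and set $H=M\delta^s\le1$. Every $W_\ell$ is finite, so $\rho_A(\ell)>0$ for all $\ell$. Thus $M\to\infty$ as $\delta\to0$. By maximality, $\omega_A(\delta)\le2(M+1)\delta^s\le4H$.

Put $r=\rho_A(M)/3\ge\delta/3$, and choose $z_*$ with $d(z_*,W_M)=3r$. With the convention $\min\emptyset=\infty$, define
$$\Lambda(y)=\min\big\{M,\ \min\{\ell\ge0:d(y,W_\ell)\le r\}\big\}.$$
Then $|\nabla_a\Lambda|\le1$ for $a\in A$. Also, $\Lambda=0$ on $B(1,r)$ and $\Lambda=M$ on $B(z_*,r)$.

Choose a smooth probability density $\vartheta$ supported in $B(1,r)$, whose derivatives of order $j\le s$ have $L^1$ norm at most $Cr^{-j}$. Set
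$$f(z)=\delta^s\int\Lambda(y)\,\vartheta(y^{-1}z)\,dy.$$
Then $0\le f\le H$, with $f(1)=0$ and $f(z_*)=H$. Differentiating $\vartheta$ gives $\|f\|_s\le CHr^{-s}\le C$. Replacing $\Lambda$ by $\nabla_a\Lambda$ in the integral produces $\nabla_af$. Hence $\|\nabla_af\|_j\le C\delta^sr^{-j}\le C\delta^{s-j}$. ∎

The second lemma shows that the prior constructed below is a probability measure. Write $x^{v\to i}$ for $x$ with coordinate $v$ set to $i$.

**Lemma 6.** *Let $B,D\ge1$, let $\mathcal V$ be finite, and let $\Phi:\{0,1\}^{\mathcal V}\to(0,\infty)$. Suppose that each ratio $R_v(x)=\Phi(x^{v\to1})/\Phi(x^{v\to0})$ depends on at most $D$ coordinates and satisfies*
$$|R_v-1|\le\varepsilon_0:=\frac1{2B(6B+3)^D}.$$
*Then the multilinear extension of $\Phi$ is positive on $[-B,B]^{\mathcal V}$.*

*Proof.* Call a coordinate of $x$ *free* if it is not in $\{0,1\}$. We prove the following by induction on the number of free coordinates: $\Phi(x)>0$, and
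$$|\Phi(x^{v\to1})-\Phi(x)|\le\Phi(x)/(2B)\quad\text{whenever }x_v=0.\tag{4}$$
With no free coordinates, this follows from the hypothesis.

Suppose $u$ is free in $x$, and put $\Phi_i=\Phi(x^{u\to i})$. Then $\Phi(x)=\Phi_0+x_u(\Phi_1-\Phi_0)$. The induction hypothesis gives
$$\Phi(x)\ge\Phi_0/2>0,\qquad0<\Phi_0,\Phi_1\le3\Phi(x).\tag{5}$$

Now let $x_v=0$, and let $S$ consist of the free coordinates on which $R_v$ depends. Expanding in these coordinates gives
$$\Phi(x)=\sum_{y\in\{0,1\}^S}\mu_y\Phi(x^{S\to y}),\qquad\sum_y|\mu_y|\le(2B+1)^D.$$
At $x^{S\to y}$, all coordinates relevant to $R_v$ are binary. The identity defining $R_v$ therefore extends multilinearly in the remaining coordinates, and
$$\Phi(x^{v\to1})-\Phi(x)=\sum_y\mu_y\big(R_v(x^{S\to y})-1\big)\Phi(x^{S\to y}).$$
Repeated use of (5) gives $0<\Phi(x^{S\to y})\le3^D\Phi(x)$. The last sum is thus at most $\varepsilon_0(6B+3)^D\Phi(x)$ in absolute value, which proves (4). ∎

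**Restatement of the lower bound.** *For every $\varepsilon>0$ and all large $n$, we have $\mathfrak M_n(A)\ge c\{n^{-2/3}+n^{-\varepsilon}\omega_A(n^{-1/q})\}$.*

*Proof.* We treat the two terms separately.

**Step 0: the regression term.** Let $\psi=0$ and let $X$ be uniform. Set $Y=\phi(U)+\eta$, where $\eta$ is independent of $X$ and has density $2\cos^2(\pi y)$ on $[-\frac12,\frac12]$. Compare $\phi=0$ with a tent function of height and half-width $b=cn^{-1/3}$.

The two instances have the same CITs. The square root of the noise density is Lipschitz, so their squared Hellinger distance is at most $Cb^3$ per sample. Domains with constant $X$ give $\mathcal E(h)\ge\|h-\phi\circ g\|_\infty^2$. Le Cam's two-point bound [20] now yields $\mathfrak M_n(A)\ge cn^{-2/3}$.

For the second term, fix $\theta>0$ and an integer $J>1/\theta$. Set
$$\delta=n^{-(1+\theta)/q},$$
and take $f$ and $H$ from Lemma 5.

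**Step 1: cells.** Choose a maximal $\delta$-separated set $\{z_v\}_{v\in\mathcal V}$, and partition $G$ into its Voronoi cells. Cell $v$ lies within distance $\delta$ of $z_v$ and has volume of order $\delta^q$. Let $A_0=A\cup\{1\}$. Call distinct cells $v,v'$ *adjacent* if
$$d(az_v,a'z_{v'})\le5\delta\quad\text{for some }a,a'\in A_0.$$
This graph has bounded degree. Let $\mathcal K$ be the family of its nonempty connected vertex sets of size at most $J$. Each cell belongs to a bounded number of these sets.

**Step 2: local repairs.** For each $K\in\mathcal K$, we construct $f_K$ such that
$$\|f_K\|_s\le C,\qquad\|f_K\|_\infty\le C\delta^s,\qquad\nabla_a(f+f_K)=0\ \text{ on the cells of }K\ \ (a\in A).\tag{6}$$

Choose a smooth cutoff $\chi_K$ that equals one within distance $\delta$ of $\{az_v:v\in K,\,a\in A_0\}$ and vanishes beyond distance $2\delta$. This set has boundedly many points, so we can arrange $\|\chi_K\|_j\le C\delta^{-j}$.

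Let $z_0$ be the center of one cell of $K$. Following a path in $K$, we find for each $v\in K$ an element $\gamma_v\in W_{2J-2}$ with
$$d(z_v,\gamma_vz_0)\le5(J-1)\delta.$$
Hence the open balls $B_\gamma=B(\gamma z_0,5J\delta)$, $\gamma\in W_{2J}$, cover the support of $\chi_K$. They are disjoint for large $n$, because $d(\gamma z_0,\gamma'z_0)=d(\gamma,\gamma')$ and $W_{2J}$ is a fixed finite subset of $G$. Define
$$f_K=\chi_K\,\nabla_{\gamma^{-1}}f\quad\text{on }B_\gamma,$$
and $f_K=0$ elsewhere.

The norm bounds in (6) follow from (1), Lemma 5 and the Leibniz rule. Let $z$ lie in cell $v\in K$, and put $\gamma=\gamma_v$. Then $z\in B_\gamma$ and $az\in B_{a\gamma}$, and $\chi_K=1$ at both points. Therefore
$$(f+f_K)(az)=f((a\gamma)^{-1}az)=f(\gamma^{-1}z)=(f+f_K)(z),$$
which completes (6).

The supports of the $f_K$ have bounded overlap. For every $\xi\in\mathbb R^{\mathcal K}$, it follows that
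$$\Big\|\sum_K\xi_Kf_K\Big\|_s\le C\|\xi\|_\infty,\qquad\Big\|\sum_K\xi_Kf_K\Big\|_\infty\le C\delta^s\|\xi\|_\infty.\tag{7}$$

For an occupancy pattern $o\in\{0,1\}^{\mathcal V}$, let $\sigma_K(o)$ be the indicator that $K$ is a connected component of $\{v:o_v=1\}$. Set
$$f^{(o)}=f+\sum_K\sigma_K(o)f_K.$$
The cutoffs of distinct components have disjoint supports. Thus, if every component has size at most $J$, then for large $n$,
$$\nabla_af^{(o)}=0\ \text{ on all occupied cells}\ \ (a\in A),\qquad\operatorname{osc}f^{(o)}\ge H-C\delta^s\ge H/2.\tag{8}$$

An adversary who knew which cells contain samples could add a multiple of $f^{(o)}$ to $\psi$ without changing the data. The next three steps obtain the same effect from a prior.

**Step 3: the density as an unbiased proxy for occupancy.** Let the $p_v$ be independent and uniform on $\{r_0,\dots,r_J\}$, where $r_i=1+i/J$. Let $p$ be the function equal to $p_v$ on cell $v$. Given $p$, draw a Poisson process of styles with intensity $2np(z)\,dz$. Its count $N_v$ in cell $v$ has mean $\lambda_vp_v$, where
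$$\lambda_v=2n\operatorname{vol}(v)\le Cn^{-\theta}\le1.$$
Write $o_v=\mathbf 1\{N_v\ge1\}$.

Let $l_0,\dots,l_J$ be the Lagrange weights for extrapolation to zero, so that $\sum_il_ir_i^j=\mathbf 1\{j=0\}$ for $0\le j\le J$. When $p_v=r_i$, define
$$\hat o_v=1-l_ie^{\lambda_vr_i}\sum_{i'=0}^Je^{-\lambda_vr_{i'}}.$$
This is a function of $p_v$ alone, and $|\hat o_v|\le B$ for a constant $B=B(J)\ge1$. Given $N_v=j$, the posterior probability of $r_i$ is proportional to $e^{-\lambda_vr_i}r_i^j$. Consequently,
$$\mathbb E[\hat o_v\mid N_v=j]=\mathbf 1\{j\ge1\}\qquad(0\le j\le J).\tag{9}$$

**Step 4: two priors.** Let $\ell(y)=e^{-|y|/L}/(2L)$ be a Laplace density. For $\xi\in\mathbb R^{\mathcal K}$ and binary $x$, put
$$\Phi_\xi(x)=\prod_{K\in\mathcal K}\ell\big(\xi_K-\sigma_K(x)\big).$$
The indicator $\sigma_K$ depends only on $K$ and its neighbors. Flipping one coordinate of $x$ therefore affects boundedly many factors. The resulting ratio lies in $[e^{-C/L},e^{C/L}]$ and depends on boundedly many coordinates.

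Choose the constant $L$ large enough for Lemma 6. The multilinear extension then satisfies $\Phi_\xi(x)>0$ for all $\xi$ and all $x\in[-B,B]^{\mathcal V}$. Also $\int\Phi_\xi(x)\,d\xi=1$, since this holds for binary $x$ and the integral is multilinear in $x$.

Set $\beta=(\log n)^{-5}$. Both priors draw $p$ as in Step 3 and use a standard instance with style density $p/\!\int\! p$, which lies in $[1/2,2]$.

- Under prior 0, the $\xi_K$ are independent with density $\ell$, independently of $p$, and $\psi=\beta\sum_K\xi_Kf_K$.
- Under prior 1, the vector $\xi$ has conditional density $\Phi_\xi(\hat o)$ given $p$, and $\psi=\beta\big(f+\sum_K\xi_Kf_K\big)$.

In both cases the instance is drawn first. The Poisson process is then drawn independently of $\xi$ given $p$. Attach independent uniform marks $(U,\zeta)$ to its points, order the points at random, and call the resulting list $\mathcal D$. If it has at least $n$ entries, give the learner the first $n$ labeled samples and their images under the CITs. Conditionally on the instance and on the length of the list, these are independent training samples.

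**Step 5: the posterior.** The list $\mathcal D$ has the same law under both priors. Call it *good* if it has at least $n$ entries, every $N_v$ is at most $J$, and every occupied component has size at most $J$.

The total count is Poisson with mean at least $2n$, given $p$. There are at most $Cn^{1+\theta}$ cells and at most $Cn^{1+\theta}$ connected sets of size $J+1$. A union bound shows that $\mathcal D$ is good except with probability
$$o(1)+Cn^{1+\theta}n^{-\theta(J+1)}=o(1).$$

Given $\mathcal D$, the $p_v$ are independent, and the law of each depends only on $N_v$. Under prior 1 and for good $\mathcal D$, multilinearity and (9) show that the posterior density of $\xi$ is
$$\mathbb E[\Phi_\xi(\hat o)\mid\mathcal D]=\Phi_\xi\big(\mathbb E[\hat o\mid\mathcal D]\big)=\Phi_\xi(o)=\prod_K\ell\big(\xi_K-\sigma_K(o)\big).$$
Under prior 0, it is $\prod_K\ell(\xi_K)$.

We may therefore couple the two experiments so that they share $\mathcal D$ and, whenever it is good,
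$$\xi^1=\xi^0+\sigma(o),\qquad\text{and hence}\qquad\psi^1-\psi^0=\beta f^{(o)}.$$
Complete the coupling by drawing the two densities from their respective conditional laws and sharing the learner's random seed. By (8), all transformed samples coincide. The learner thus returns the same $\hat h$ in both experiments.

**Step 6: the risk.** Since $|\mathcal K|\le Cn^{1+\theta}$, we have $\|\xi^0\|_\infty\le\log^2n$ with probability $1-o(1)$. Suppose this holds and $\mathcal D$ is good. By (7) and Lemma 5, for $i=0,1$ and large $n$,
$$\|\psi^i\|_s\le C\beta\log^2n\le1,\qquad\|\psi^i\|_\infty\le C\beta H\log^2n\le\tfrac1{16}.$$
Both instances then satisfy Definition 1. Lemma 2 and (8) give
$$\mathcal E^0(\hat h)+\mathcal E^1(\hat h)\ge\frac{\beta H}{128}-C\beta^2H^2\log^4n\ge\frac{\beta H}{256}.$$

In each experiment, restrict to the event that $\|\psi\|_s\le1$ and $\mathcal D$ has at least $n$ entries. The expected excess risk on this event is at most the learner's supremum over instances. Therefore, by Lemma 5 and (3),
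$$\mathfrak M_n(A)\ge c\beta H\ge c(\log n)^{-5}n^{-\theta s/q}\,\omega_A(n^{-1/q}).$$
Choosing $\theta<\varepsilon q/s$ finishes the proof. ∎

### A.4 Proof of Theorem 2

We use two published facts about a compact connected semisimple Lie group.

- **Generating pairs** [16]. The pairs that generate a dense subgroup form a nonempty Zariski open set. In particular, this set is open and has full Haar measure. Nonemptiness goes back to Auerbach.
- **Solovay–Kitaev theorem** [14, 15]. If a finite symmetric set generates a dense subgroup, there is $C$ such that its words of length at most $C\log^C(2/r)$ are $r$-dense for every $0<r<1$.

Give $G/G'$ the quotient distance and identify it with $\mathbb R^t/\mathbb Z^t$. Let $\alpha_j$ be the image of $a_j$, and let $\Gamma$ be the group generated by $A$. Call $A$ *regular* if $\Gamma\cap G'$ is dense in $G'$ and, for every $\tau>t/k$, there is $c>0$ with
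$$\max_j\operatorname{dist}(\nu\cdot\alpha_j,\mathbb Z)\ge c|\nu|^{-\tau}\qquad(\nu\in\mathbb Z^t\setminus\{0\}).\tag{10}$$

**Lemma 7.** *If $t=0$, every dense $A$ is regular. If $k\ge2$ or $G$ is abelian, almost every $A$ is regular.*

*Proof.* The first claim is immediate. For Haar-random $A$, the left side of (10) is almost surely nonzero, and it is below $|\nu|^{-\tau}$ with probability at most $2^k|\nu|^{-k\tau}$. These probabilities are summable. Borel–Cantelli, applied to rational $\tau>t/k$, proves (10).

If $G$ is abelian, nothing more is needed. Otherwise, sample $a_j$ as $b_ja_j'$, with $b_j$ Haar in the identity component of the center and $a_j'$ independently Haar in $G'$. For $k\ge2$, the $a_j'$ almost surely generate a dense subgroup of $G'$. Its commutator subgroup equals $[\Gamma,\Gamma]$ and is dense in $[G',G']=G'$. ∎

**Lemma 8.** *Let $A$ be regular and $\varepsilon>0$. For all small $r$, there are an integer $M\le r^{-t/k-\varepsilon}$ and a set $S$ of at most $Cr^{-(q-t)}$ words of length at most $C\log^C(2/r)$, such that*
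$$\big\{\gamma\,a_1^{\ell_1}\cdots a_k^{\ell_k}:\ \gamma\in S,\ 0\le\ell_j\le M\big\}$$
*is $2r$-dense in $G$. In particular, $A$ is dense.*

*Proof.* Since $\Gamma\cap G'$ is dense and generating pairs form an open set, $\Gamma$ contains a pair that densely generates $G'$. Apply the Solovay–Kitaev theorem to approximate each point of an $r/2$-net of $G'$ within $r/2$. This gives a set $S$ of the stated size and word length that is $r$-dense in $G'$. If $G'$ is trivial, take $S=\{1\}$.

It remains to make the points $\sum_j\ell_j\alpha_j$ $r$-dense in $G/G'$. Indeed, every $z\in G$ is then within $r$ of a coset $G'a_1^{\ell_1}\cdots a_k^{\ell_k}$, and using $S$ in place of $G'$ costs another $r$. We may assume $t>0$.

Put $\tau=t/k+\varepsilon/3$ and $N=\lceil r^{-\tau-\varepsilon/3}\rceil$. Let $\mu$ be the law of $\sum_j\ell_j\alpha_j$ for independent uniform $\ell_j\in\{0,\dots,N-1\}$. Summing a geometric series and using (10) gives $|\hat\mu(\nu)|\le C|\nu|^\tau/N$ for $\nu\ne0$.

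Let $\vartheta_r$ be a fixed smooth probability density rescaled to have support in the ball of radius $r$. For each fixed integer $L$,
$$\|\vartheta_r*\mu^{*L}-1\|_\infty\le C_LN^{-L}\sum_{\nu\ne0}|\hat\vartheta_r(\nu)|\,|\nu|^{\tau L}\le C_L\,r^{-t+\varepsilon L/3}.$$
For $L>3t/\varepsilon$ and small $r$, this is less than one. The convolution is then positive everywhere, so the support of $\mu^{*L}$ is $r$-dense. Take $M=LN$. ∎

**Restatement of Theorem 2.** *The exponent is at most $\min\{2/3,\kappa_k\}$. Suppose $k\ge2$ or $G$ is abelian. Then almost every $A$ attains this exponent, and every dense $A$ does if $t=0$. If $t>0$, some dense $A$ has no polynomial rate.*

*Proof.* (a) If $t=0$, use $\omega_A(\delta)\ge\delta^s$. Otherwise, the image of $W_M$ in the abelian group $G/G'$ has at most $(2M+1)^k$ points. Comparing volumes gives $\rho_A(M)\ge cM^{-k/t}$. Hence
$$\omega_A(\delta)\ge c\inf_{M\ge1}\{M^{-sk/t}+M\delta^s\}\ge c\,\delta^{s^2k/(sk+t)}=c\,\delta^{q\kappa_k}.$$
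Apply Theorem 1.

(b) By Lemma 7, it suffices to treat regular $A$. Lemma 8 gives
$$\omega_A(\delta)\le C\big(r^s+r^{-t/k-\varepsilon}\delta^s\big).$$
Taking $r=\delta^{sk/(sk+t)}$ yields $\omega_A(\delta)\le C\delta^{q\kappa_k-\varepsilon}$. Since $\varepsilon$ is arbitrary, Theorem 1 and part (a) give the claim.

(c) For fixed $\delta\le1$, the map $A\mapsto\omega_A(\delta)$ is continuous, because only $M\le2\delta^{-s}$ can attain the minimum. Thus
$$O_j=\{A:\ \omega_A(n^{-1/q})>1/\log n\text{ for some }n>j\}$$
is open. If all the $\alpha_i$ have finite order, they generate a finite subgroup of $G/G'$, so $\inf_M\rho_A(M)>0$. Such tuples belong to every $O_j$, and they form a dense subset of $G^k$.

The sets $O_j'=\{A:\rho_A(M)<1/j\text{ for some }M\}$ are also open, and they have full measure by Lemmas 7 and 8. By Baire's theorem, some $A$ lies in all the $O_j$ and $O_j'$. This $A$ generates a dense subgroup. For every $\varepsilon>0$, Theorem 1 gives $\mathfrak M_n(A)\ge cn^{-\varepsilon}/\log n$ for infinitely many $n$. Since $\mathfrak M_n(A)$ is bounded, the claim follows. ∎

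### A.5 Proof of Theorem 3

**Restatement of Theorem 3.** *With $kn$ adaptive calls to any of the $T_a$, the minimax excess risk is at least $cn^{-\min\{2/3,s/q\}}$. Every regular $A$ attains this exponent.*

*Proof.* **Lower bound.** Step 0 of Section A.3 still gives $cn^{-2/3}$, because its two instances have the same CITs.

Next, choose $8kn$ disjoint balls in $G$ of radius $\delta\asymp n^{-1/q}$. In ball $j$, place a nonnegative smooth bump $\psi_j$ of height $c\delta^s$ with $\|\psi_j\|_s\le1$. Use standard instances with uniform style density, so that the labeled samples have the same law in all cases.

Run the learner with $\psi=0$. Each call involves two styles, $z$ and $az$, so the run meets at most $2kn$ balls. For an independent uniform $j$, the run under $\psi_j$ with the same samples and seed is therefore identical with probability at least $3/4$. On this event, Lemma 2 shows that the two excess risks sum to at least $c\delta^s$ for large $n$. Averaging gives the bound $cn^{-s/q}$.

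**Upper bound.** Since $|\nabla_a\psi|\le2<\pi$, a call at $(0,z)$ reveals the real number $\psi(az)-\psi(z)$. A call at $(0,a^{-1}z)$ likewise reveals the increment for the letter $a^{-1}$.

Apply Lemma 8 with $r=n^{-1/(q+(k+1)\varepsilon)}$. Each nonempty word $a_1^{\ell_1}\cdots a_k^{\ell_k}$ is obtained from a shorter word of this form by one left multiplication. Hence $(M+1)^k$ calls determine $\psi-\psi(1)$ at all these words. From each of them, follow every word of $S$. For large $n$, the total number of calls is at most
$$C(M+1)^k\,r^{-(q-t)}\log^C(2/r)\le r^{-q-(k+1)\varepsilon}=n.$$

The learner now knows $\psi-\psi(1)$ on a $2r$-dense set. It chooses $\hat\psi$ with $\|\hat\psi\|_s\le1$ such that $\hat\psi-\hat\psi(1)$ matches these values within $r^s$. By Lemma 3, $\operatorname{osc}(\hat\psi-\psi)\le Cr^s$. Lemma 4 with $\Delta=r^s$ gives
$$\mathfrak M_n^{\rm ad}(A)\le C\Big\{(\log n/n)^{2/3}+n^{-s/(q+(k+1)\varepsilon)}\Big\}.$$
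Since $\varepsilon>0$ is arbitrary, the proof is complete. ∎
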